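# A Dimension-Free View of Heavy-Tailed Mean Shift: Few Modes and Polynomial-Time Mode Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimates are maximized in practice by mean shift, a local iteration with no guarantee of reaching the highest mode. In high dimension, the known worst-case algorithms take superpolynomial time to reach high accuracy, and the known bounds on the number of modes are at least exponential in the number $n$ of data points. In this paper, we show that both difficulties disappear for Student kernels with a fixed exponent, including the Cauchy kernel. In every dimension $D$, the highest mode can be found to relative error $\varepsilon$ with $O(n^2D\log n\cdot\operatorname{polylog}(1/\varepsilon))$ operations. At most $n\cdot\operatorname{polylog}(1/\varepsilon)$ critical points have nondegeneracy margin $\varepsilon$. After an inverse-polynomially small random perturbation of equal weights, the total number of critical points is $n\cdot\operatorname{polylog}n$ with high probability. More generally, a regular radial kernel admits a dimension-free linear bound at every fixed margin if and only if its tails are polynomial. These results come from one structural fact: for polynomial tails, the mean-shift Jacobian at a fixed point has bounded trace, so nonconcavity is confined to boundedly many directions.

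## 1 Introduction

The modes of a kernel density estimate serve as cluster centers and as robust estimates of location. They are usually computed by mean shift [5, 6], which repeatedly replaces a point by a kernel-weighted average of the data. The iteration is cheap, but its output depends on the initialization. This raises two worst-case questions: how many fixed points can it have, and can the best one be found efficiently?

Both questions are hardest when the dimension grows with the number of points. Lee, Li and Musco [12] used dimension reduction to approximate the highest mode for the Gaussian kernel. Luo, Musco and Widdershoven [13] extended this approach to a broad class that includes the Cauchy kernel, obtaining quasi-polynomial time at fixed relative accuracy. They proved NP-hardness for the box kernel and left open the complexity for smooth kernels used in practice. As for counting, $n$ isotropic Gaussians can have about $n^{1.26}$ modes and exponentially many critical points [7]. For Student mixtures, the specific bounds we know of concern two components [1].

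In this article, we settle the algorithmic question for Student kernels with any fixed exponent. We also determine the order of the number of critical points at any fixed nondegeneracy margin. The starting point is that the score of a radial kernel estimate is an average of displacements with a radius-dependent weight. For polynomial tails this weight decays like the inverse squared radius, which cancels the squared displacement in the Jacobian. We turn this cancellation into a reduction of the landscape to a nearly linear number of analytic functions of boundedly many variables.

The main messages are as follows.

> - **Student kernels, any dimension:**
>   - ⋄ At most $n\cdot\operatorname{polylog}(1/\varepsilon)$ critical points have margin $\varepsilon$.
>   - ⋄ With slightly perturbed weights, there are $n\cdot\operatorname{polylog} n$ critical points in total.
>   - ⋄ The highest mode is computable in time polynomial in $n$, $D$ and $\log(1/\varepsilon)$.
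> - **General radial kernels:** a dimension-free linear count holds $\iff$ the tails are polynomial.

Complete proofs are given in Appendices A–C.

## 2 Preliminaries

### 2.1 Radial Kernels and Mean Shift

**Regular Kernels.** Let $k(r)=e^{-\rho(r)}$, where $\rho$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Its *decay exponent* is $\nu(r):=r\rho'(r)$. We call $k$ *regular* if, for some constant $A$,
$$\nu(r)>0,\qquad 0\le r\nu'(r)\le A\,\nu(r)\qquad(r>0).$$
Continuity of $\rho$ at zero forces $\nu(0+)=0$. We write $\nu_\infty:=\lim_{r\to\infty}\nu(r)$ and say that the tails are *polynomial* if $\nu_\infty<\infty$.

The Gaussian and Laplace kernels are regular, with $\nu(r)=r^2$ and $\nu(r)=r$. So is the *Student kernel*
$$k_\gamma(r)=(1+r^2)^{-\gamma},\qquad \nu(r)=\frac{2\gamma r^2}{1+r^2},\qquad \nu_\infty=2\gamma .$$
The case $\gamma=1$ is the Cauchy kernel. As in [13, 14], the exponent does not depend on $D$, and the kernel need not be integrable.

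**Mean-Shift Operator.** Fix points $y_1,\dots,y_n\in\mathbb R^D$ with $n\ge2$, and weights $w_i>0$. A bandwidth $\tau$ replaces $k(r)$ by $k(r/\tau)$. Since this only rescales the data, we take $\tau=1$ unless stated otherwise. With $r_i(x):=\|x-y_i\|$, define
$$Z(x):=\sum_i w_ik(r_i),\qquad a_i(x):=\frac{w_ik(r_i)}{Z(x)},\qquad T(x):=\sum_i a_i(x)\,y_i .$$
The fixed points of the mean-shift map $T$ are the zeros of
$$U(x):=Z(x)\,(T(x)-x)=\sum_i w_ik(r_i)(y_i-x).$$

**Jacobian and Margin.** Put $Q(z):=\nu(\|z\|)\,zz^\top/\|z\|^2$ and $Q(0):=0$. The field $U$ is $C^1$, and
$$\nabla U(x)=Z(x)\,(J(x)-I),\qquad J(x):=\sum_i a_i(x)\,Q(y_i-x).\tag{1}$$
At a fixed point, $J(x)$ is the Jacobian of $T$. The fixed point has *margin* $\varepsilon\in(0,1)$ if no eigenvalue of $J(x)$ lies in $(1-\varepsilon,1+\varepsilon)$. It is *attracting* if all eigenvalues are below one. We write $N_\varepsilon$ for the number of fixed points with margin $\varepsilon$, and set $L_\varepsilon:=1+\log(1/\varepsilon)$.

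### 2.2 Fixed Points versus Modes

For the kernel estimate $f=\sum_iw_ik(r_i)$, the radial score identity of Lai et al. [11] reads
$$\nabla\log f(x)=\sum_i a_i(x)\,b(r_i)\,(y_i-x),\qquad b(r):=\rho'(r)/r .$$
It is also a form of the classical shadow-kernel relation [5, 6]. Thus the critical points of $f$ are the fixed points of mean shift with kernel $k\cdot b$.

The Student family is closed under this operation, since $k_\alpha b=2\alpha\,k_{\alpha+1}$. Hence the critical points of
$$f_\alpha(x):=\sum_i w_i\,(1+\|x-y_i\|^2)^{-\alpha}$$
are exactly the fixed points for $\gamma=\alpha+1$. Its nondegenerate modes are exactly the attracting ones.

## 3 Bridging Kernel Tails and Mode Landscapes

By (1), at every point of $\mathbb R^D$,
$$J(x)\succeq0,\qquad \operatorname{tr}J(x)=\sum_i a_i(x)\,\nu(r_i)\le\nu_\infty .\tag{2}$$
So at most $2\nu_\infty$ eigenvalues of $J(x)$ exceed $1/2$, whatever $n$ and $D$ are. This section turns that local fact into a count of modes (Section 3.1), an algorithm (Section 3.2), and a characterization of kernels (Section 3.3).

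### 3.1 Student Kernels: The Number of Modes is Nearly Linear

**Theorem 1 (Dimension-Free Count).** *For every $\gamma>0$ there is a constant $C_\gamma$ such that, for the kernel $k_\gamma$, all $n$ and $D$, all data and weights, and all $\varepsilon\in(0,1)$,*

> $$N_\varepsilon\le C_\gamma\,n\,L_\varepsilon^{\,4\gamma+1}.$$

The order in $n$ is optimal for $\gamma>1/2$. In that range $rk_\gamma(r)\to0$, so sufficiently separated data points each carry their own attracting fixed point.

Because the margin enters only through a logarithm, a very small perturbation removes it from the statement.

**Theorem 2 (Count without a Margin).** *Fix $\gamma>0$, arbitrary data, and $\sigma,\delta\in(0,1)$. Draw the weights independently and uniformly from $[1,1+\sigma]$. With probability at least $1-\delta$, all fixed points for $k_\gamma$ are nondegenerate, and their total number is at most*

> $$C_\gamma\,n\,\log^{4\gamma+1}\!\Big(\frac{2n}{\sigma\delta}\Big).$$

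The bound remains polynomial even when $\sigma$ and $\delta$ are exponentially small in $n$.

### 3.2 Student Kernels: The Highest Mode is Computable in Polynomial Time

We count arithmetic operations, comparisons and evaluations of powers and logarithms on real numbers.

**Theorem 3 (Global Mode Finding).** *Fix $\alpha>0$. There is a randomized algorithm that, given any data, weights and $\varepsilon\in(0,1)$, returns with probability at least $3/4$ a point $\hat x$ with*

> $$f_\alpha(\hat x)\ge(1-\varepsilon)\max_{x\in\mathbb R^D}f_\alpha(x),\qquad\text{using at most } C\,n^2D\,(\log n)\,L_\varepsilon^{\,C}\ \text{ operations},$$

*where $C$ depends only on $\alpha$. A deterministic version uses at most $Cn^{C}DL_\varepsilon^{C}$ operations.*

*Likewise, $\sum_iw_i\log(1+\|x-y_i\|^2)$ can be minimized globally to additive error $\varepsilon\sum_iw_i$, with probability at least $3/4$, in $Cn^2D\log(2+\Delta)L_\varepsilon^C$ operations. Here $\Delta$ is the diameter of the data.*

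For $\alpha=1$, the maximizer is the Geman–McClure estimate of location. The last statement covers the maximum-likelihood location of a multivariate Student distribution with known scatter and any number of degrees of freedom. Both nonconvex estimation problems are therefore globally solvable in every dimension.

### 3.3 General Radial Kernels: The Count is Linear Exactly for Polynomial Tails

**Theorem 4 (Tail Dichotomy).** *Let $k$ be a regular kernel.*

1. *If $\nu_\infty<\infty$, then $N_\varepsilon\le C(k,\varepsilon)\,n$ for all dimensions, data, weights and bandwidths.*
2. *If $\nu_\infty=\infty$, then for every $n$ and every $\varepsilon\in(0,1)$, some equally weighted data set and bandwidth give $N_\varepsilon\ge2^n-n-1$.*
3. *If $\nu_\infty=\infty$, then for infinitely many $n$, some equally weighted data set and bandwidth give at least $n^{\log_34-o(1)}$ attracting fixed points with margin $\varepsilon_0$. Here $\varepsilon_0>0$ is an absolute constant.*

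Thus the linear bound fails for the Laplace kernel, and for every regular kernel that decays faster than all powers, even if only attractors are counted.

## 4 Bridging These Results and Existing Approaches

### 4.1 Relationship to Mode-Finding Algorithms

The closest work is [12, 13]. It projects all data into one space whose dimension grows with $\log n$ and $1/\varepsilon$, and then searches that space. Shenmaier's discretization of center-based problems [17] gives another route, with $n^{\operatorname{poly}(1/\varepsilon)}$ candidate points. In both cases the accuracy enters the exponent.

We use a different subspace at each location and scale. Its dimension depends on neither $n$ nor $\varepsilon$, because the remaining directions are solved by a contraction. We obtain the subspace by sampling, in the manner of Frieze, Kannan and Vempala [8].

### 4.2 Relationship to Mode Counting

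For Gaussian mixtures, the general upper bounds come from fewnomial theory and are of order $2^{O(n^2)}$ for a common covariance [2, 15]. A similar bound holds for power-law potentials [9]. Extending mode counts to other families is proposed in [2, 3]. For integer $\gamma$, clearing denominators and applying Bézout's theorem in the affine hull of the data gives $n^{O(n)}$ nondegenerate fixed points. We know of no earlier bound for Student kernels that is polynomial and independent of dimension.

Our upper bounds use three standard tools: nested nets [10], Lyapunov–Schmidt reduction, and polynomial approximation in the style of Yomdin [18]. The configurations behind parts 2 and 3 of Theorem 4 are the simplex and the product of Duistermaat triangles, studied for Gaussians in [4, 7]. To transfer the product to other kernels, we use the observation of [11] that a radial kernel behaves like a Gaussian when all radii are nearly equal.

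### 4.3 Summary and Comparison

| Question for Student kernels, any $D$ | Earlier bound | This paper |
|---|---|---|
| Highest mode to relative error $\varepsilon$ | quasi-polynomial at fixed $\varepsilon$ [13], or $n^{\operatorname{poly}(1/\varepsilon)}D$ via [17] | $n^2D\log n\cdot\operatorname{polylog}(1/\varepsilon)$ |
| Critical points with a fixed margin | $n^{O(n)}$ for integer $\gamma$ | $\Theta(n)$ |
| All critical points, perturbed weights | $n^{O(n)}$ for integer $\gamma$ | $n\cdot\operatorname{polylog}n$ |

## 5 Conclusion

We showed that polynomial tails confine the nonconcavity of a kernel estimate to boundedly many directions at each location and scale. For Student kernels, this gives a nearly linear count of modes and a polynomial-time algorithm for the highest one, in every dimension. Among regular radial kernels, polynomial tails are also necessary for a linear count.

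Our constants grow rapidly with the exponent, so the algorithm is a complexity result rather than a practical method. In particular, the bounds are not dimension-free for normalized Student densities, whose exponent grows with $D$. We do not address the complexity of mode finding for Gaussian or logistic kernels. We also leave open whether Theorem 2 holds for every choice of weights.

# Appendix

## A Localizing the Fixed Points

### A.1 Proof Roadmap and Technical Objects

**Proof Roadmap.** We cover the fixed points with margin $\varepsilon$ by $O(nL_\varepsilon)$ cells, on each of which the kernel weights vary by a bounded factor (Lemma 1). We then show that $T$ maps each cell close to an affine subspace of bounded dimension (Lemma 2). Both lemmas apply to general regular kernels with polynomial tails.

**Conventions.** Assume $\nu_\infty<\infty$. Constants $C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the kernel unless a subscript indicates otherwise.

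If $\nu_\infty\le1$, then $\nabla U\preceq0$ by (2), so $U$ is the gradient of a concave function. Its zero set is convex, and hence $N_\varepsilon\le1$. For $k_\gamma$ with $\gamma\le1/2$ we even have $\nabla U\prec0$, so there is at most one fixed point and it is nondegenerate. Theorems 1, 2 and 4(1) hold in these cases.

We therefore assume $1<\nu_\infty<\infty$, and fix $r_*\ge1$ and $\theta\in(0,1]$ with $\nu(r_*)\ge1+\theta$. Regularity gives
$$\|\nabla_z\,\rho(\|z\|)\|+\|\nabla Q(z)\|\le C/\|z\|\qquad(z\ne0),\tag{3}$$
$$\Lambda r\,k(\Lambda r)\le\Lambda^{-\theta}\,r\,k(r)\qquad(r\ge r_*,\ \Lambda\ge1).\tag{4}$$

**Cells.** Put $\ell_i(x):=\sqrt{1+r_i(x)^2}$. The *local scale* $R(x):=\min_i\ell_i(x)\ge1$ is 1-Lipschitz. For $o\in\mathbb R^D$ and $R\ge1$, define the *cell*
$$\Omega(o,R):=\{x:\ \|x-o\|\le5R,\ \ R(x)\ge R/2\}.$$

### A.2 Auxiliary Tools

**Lemma 1 (Few Cells Suffice).** *The fixed points with margin $\varepsilon$ lie in a union of at most $CnL_\varepsilon$ cells.*

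*Proof.* **Step 1: Nested Nets.** Let $P_0$ be a maximal subset of the data with pairwise distances greater than $1$. For $t\ge1$, let $P_t\subseteq P_{t-1}$ be a maximal subset with pairwise distances greater than $2^t$. Every data point is within $2^{t+1}$ of $P_t$.

A *node* is a pair $(o,t)$ with $o\in P_t$. It is *occupied* if some fixed point $x$ with margin $\varepsilon$ satisfies
$$2^t\le R(x)<2^{t+1},\qquad\|x-o\|\le4\cdot2^t .$$
Each fixed point with margin $\varepsilon$ occupies some node $(o,t)$, and then lies in $\Omega(o,2^t)$. It remains to count occupied nodes.

Let $L:=\lceil C_0L_\varepsilon\rceil$ for a large constant $C_0$, and put $\omega:=2^{-L}$. Call $(o,t)$ *busy* if $t<L+2$, or if some data point $y$ satisfies $2^{t-L}<\|y-o\|\le2^{t+L}$. Otherwise call it *quiet*.

**Step 2: Counting Busy Nodes.** Let $(o,t)$ be busy with $t\ge L+2$, and let $y$ be a witness. Choose $o'\in P_{t-L-2}$ within $2^{t-L-1}$ of $y$. Then $0<\|o'-o\|\le2^{t+L+1}$.

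Put $E_t:=P_{t-L-2}\setminus P_{t+L+2}$. Either $o\in E_t$ or $o\in P_{t+L+2}$. In the second case, the separation of $P_{t+L+2}$ implies that $o'\in E_t$, and that distinct $o$ give distinct $o'$. Level $t$ therefore has at most $2|E_t|$ busy nodes.

The sum of $|E_t|$ over $t$ telescopes to at most $(2L+4)n$. Including the first $L+2$ levels, there are at most $5(L+2)n$ busy nodes.

**Step 3: Quiet Runs.** For fixed $o$, split the quiet levels into maximal runs of consecutive integers. The $L$ levels immediately before a run are busy. This is clear if the run starts at $L+2$. If it starts at $t>L+2$, some data point has $2^{t-1-L}<\|y-o\|\le2^{t-L}$, and that point is a witness for each of those levels.

We claim that a run contains at most $2L$ occupied levels. Given the claim, occupied quiet nodes number at most twice the busy nodes, and the lemma follows.

**Step 4: No Three Separated Scales.** Suppose a run contains more than $2L$ occupied levels. Then three of them satisfy $t_{p+1}\ge t_p+L$ for $p=1,2$. Let $x_1,x_2,x_3$ be corresponding fixed points. Put $R_p:=2^{t_p}$ and move the origin to $o$. Then $R_p/2\le\|x_p\|\le4R_p$.

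Since the run is quiet, the data split into a nonempty near set $\mathsf N$ with $\|y_i\|\le\omega R_1$ and a far set $\mathsf F$ with $\|y_i\|>R_3/\omega$. Split $U=U_{\mathsf N}+U_{\mathsf F}$ and $Z=Z_{\mathsf N}+Z_{\mathsf F}$ accordingly.

For $i\in\mathsf N$, the vector $y_i-x_p$ has length at most $5R_p$, and its component along $-x_p$ is at least $R_p/4$. Hence
$$\|U_{\mathsf N}(x_p)\|\asymp R_pZ_{\mathsf N}(x_p)\asymp\phi_p:=R_p\,k(R_p)\sum_{i\in\mathsf N}w_i .$$
In particular $\mathsf F$ is nonempty. Since $R_1\ge r_*$, inequality (4) gives $\phi_{p+1}\le\omega^\theta\phi_p$.

Put $\bar Z:=Z_{\mathsf F}(x_3)$. By (3), on the ball $\|x\|\le4R_3$,
$$\|\nabla U_{\mathsf F}(x)\|\le C\bar Z,\qquad\|\nabla U_{\mathsf F}(x)-\nabla U_{\mathsf F}(x_3)\|\le C\omega\bar Z.\tag{5}$$
At each $x_p$ we have $U_{\mathsf F}=-U_{\mathsf N}$. So for $p=1,2$ and small $\omega$,
$$\phi_p\le C\,\|U_{\mathsf F}(x_p)-U_{\mathsf F}(x_{p+1})\|\le C\bar ZR_{p+1}.$$
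Therefore $\phi_2+\phi_3\le C\omega^\theta\bar ZR_3$, which gives
$$\|U_{\mathsf F}(x_3)-U_{\mathsf F}(x_2)\|\le C\omega^\theta\bar ZR_3,\qquad\|\nabla U_{\mathsf N}(x_3)\|\le CZ_{\mathsf N}(x_3)\le C\omega^\theta\bar Z .$$
Together with (5), this yields $\|\nabla U(x_3)(x_3-x_2)\|\le C\omega^\theta\bar ZR_3$.

The margin at $x_3$ bounds the same norm below by $\varepsilon Z(x_3)\|x_3-x_2\|\ge\varepsilon\bar ZR_3/4$. Thus $\varepsilon\le C\omega^\theta$, which is false for large $C_0$. ∎

**Lemma 2 (Mean Shift is Nearly Low-Dimensional on a Cell).** *Fix a cell $\Omega=\Omega(o,R)$ and $\eta\in(0,1)$. With $O_\eta(nD)$ operations one can sample a subspace $V$ of dimension at most $C\eta^{-4}$ such that, with probability at least $3/4$:*

1. *$\operatorname{dist}(T(x),o+V)\le\eta R$ for all $x\in\Omega$;*
2. *for a Student kernel, $v^\top J(x)v\le\eta$ for all $x\in\Omega\cap(o+V)$ and all unit vectors $v\perp V$.*

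*Consequently, any set $X\subseteq\Omega$ on which $\|T(x)-x\|\le2\eta R$ is covered by $O_\eta(1)$ balls $B(c,16\eta R(c))$ with centers $c\in X$.*

*Proof.* Put $s_i:=R+\|y_i-o\|$. For $x\in\Omega$ we have $|r_i-s_i|\le6R$ and $\ell_i\asymp s_i$. We claim that
$$|\rho(r_i)-\rho(s_i)|\le CR/s_i .$$
If $r_i\ge1$, then $r_i\asymp s_i$ and the claim follows from (3). If $r_i<1$, then $R<3$ and $s_i\le19$, and it follows from boundedness of $\rho$ on $[0,19]$. Thus $k(r_i)\asymp k(s_i)$, and
$$k(r_i)=k(s_i)\,(1+\chi_iR/s_i),\qquad|\chi_i|\le C.$$

Define the following quantities, none of which depends on $x$:
$$Z_0:=\sum_iw_ik(s_i),\quad\pi_i:=\frac{w_ik(s_i)}{Z_0},\quad z_i:=\frac{y_i-o}{s_i},\quad\mu:=\sum_i\pi_i(y_i-o),\quad\Sigma:=\sum_i\pi_iz_iz_i^\top .$$
Then $Z(x)\asymp Z_0$, $a_i(x)\asymp\pi_i$, and
$$T(x)-o=\frac{Z_0}{Z(x)}\Big(\mu+R\sum_i\pi_i\chi_iz_i\Big).\tag{6}$$

Draw $m=\lceil4/\lambda^2\rceil$ independent indices from $\pi$, and let $V$ be spanned by $\mu$ and the sampled $z_i$. Since $\|z_i\|\le1$, their empirical second moment $\hat\Sigma$ satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/m$. So with probability at least $3/4$, every unit $v\perp V$ has
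$$v^\top\Sigma v=v^\top(\Sigma-\hat\Sigma)v\le\lambda .$$
By (6) and Cauchy–Schwarz, $|\langle v,T(x)-o\rangle|\le CR\sqrt\lambda$. For a Student kernel and $x\in\Omega\cap(o+V)$,
$$v^\top J(x)v=2\gamma\sum_ia_i(x)\frac{\langle v,y_i-o\rangle^2}{\ell_i^2}\le C\lambda .$$
Taking $\lambda=\eta^2/C$ with $C$ large proves both statements.

Finally, points of $X$ lie within $3\eta R$ of $o+V$. An $8\eta R$-separated subset of $X$ projects to a $2\eta R$-separated subset of a ball of radius $5R$ in $o+V$, so it has $O_\eta(1)$ elements. A maximal such subset gives the cover, because $R\le2R(c)$. ∎

## B Proofs for Student Kernels

### B.1 Reduction to Boundedly Many Variables

Let $F(x):=\sum_iw_i\Phi(\ell_i(x)^2)$, where $\Phi'(s)=-s^{-\gamma}/2$, so that $\nabla F=U$. Around a point $c$, use the coordinates $x=c+R(c)\xi$ and set
$$G(\xi):=\frac{F(x)-F(c)}{Z(c)R(c)^2}.$$
Then
$$\nabla G(0)=\frac{T(c)-c}{R(c)},\qquad\nabla^2G(\xi)=\frac{Z(x)}{Z(c)}\,(J(x)-I).$$

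Extend $\ell_i^2$ as a polynomial to $\xi\in\mathbb C^D$. For Hermitian norm $\|\xi\|\le1/4$, we have $\ell_i(x)^2=\ell_i(c)^2(1+\zeta_i)$ with $|\zeta_i|\le2\|\xi\|+\|\xi\|^2\le9/16$. So $G$ is holomorphic there, $Z(x)\asymp Z(c)$ for real $\xi$, and
$$\nabla^2G(\xi)=\sum_ia_i(c)(1+\zeta_i)^{-\gamma}\Big[\frac{2\gamma\,(y_i-x)(y_i-x)^\top}{\ell_i(c)^2(1+\zeta_i)}-I\Big].$$
This has operator norm at most $C$. By Cauchy's estimate along complex lines, there is $H=H(\gamma)\ge2$ such that $\nabla^2G$ is bounded by $H$ and $H$-Lipschitz on $\|\xi\|\le1/8$. Put $\kappa:=1/(8H)$.

**Lemma 3 (Local Reduction).** *Let $W$ be a subspace and $P$ the orthogonal projection onto $W^\perp$. Suppose that*
$$\|T(c)-c\|\le\kappa R(c)/8,\qquad PJ(c)P\preceq I/2 .$$
*For $u$ in the complexification of $W$ with $\|u\|<\kappa^2$, the map $\Psi_u(v):=v+P\nabla G(u+v)$ is a $3/4$-contraction of the ball $\|v\|\le\kappa$ in the complexification of $W^\perp$. Let $v(u)$ be its fixed point, and put $h(u):=G(u+v(u))$. Then:*

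1. *$h$ is holomorphic, real for real $u$, and bounded by $1$.*
2. *Every real critical point $\xi$ of $G$ with $\|\xi\|<\kappa^2$ equals $u+v(u)$ for a critical point $u$ of $h$.*
3. *At such a point,*
$$\|(\nabla^2h)^{-1}\|\le\|(\nabla^2G)^{-1}\|\le C\big(1+\|(\nabla^2h)^{-1}\|\big),$$
*where a singular matrix is assigned inverse norm $\infty$.*

*Proof.* The derivative of $\Psi_u$ is $PJ(c)P+P(\nabla^2G(u+v)-\nabla^2G(0))P$. Its norm is at most $1/2+2H\kappa=3/4$. Also $\|\Psi_u(0)\|<\kappa/8+H\kappa^2=\kappa/4$. So $\Psi_u$ maps the ball into its interior.

The iterates from zero are holomorphic in $u$, are real for real $u$, and converge uniformly. Moreover $|h|\le\kappa^2/4+2H\kappa^2\le1$. This proves part 1.

Since $P\nabla G(u+v(u))=0$, the gradient $\nabla h(u)$ is the $W$-component of $\nabla G(u+v(u))$. Uniqueness of $v(u)$ now gives part 2.

The $W^\perp$-block of $\nabla^2G$ is within $3/4$ of $-I$, so its inverse has norm at most $4$. The matrix $\nabla^2h$ is the Schur complement of that block. Block inversion gives part 3. ∎

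### B.2 Proof of Theorem 1

Apply Lemmas 1 and 2 with $\eta=\kappa^2/64$. They cover the fixed points with margin $\varepsilon$ by $CnL_\varepsilon$ balls $B(c,\kappa^2R(c)/4)$, each centered at a fixed point. We show that each ball contains at most $CL_\varepsilon^{4\gamma}$ of them.

Let $W$ be spanned by the eigenvectors of $J(c)$ with eigenvalue above $1/2$. By (2), $d:=\dim W\le4\gamma$. Lemma 3 maps the fixed points in question injectively to critical points $u$ of $h$ with
$$\|u\|\le\kappa^2/4,\qquad\|(\nabla^2h(u))^{-1}\|\le C/\varepsilon .$$
If $d=0$, there is at most one.

Otherwise, Cauchy's estimates give two facts on the ball $\|u\|\le\kappa^2/2$. First, $\nabla^2h$ is $C$-Lipschitz. Second, the Taylor polynomial $p$ of degree $M$ satisfies $\|h-p\|_{C^2}\le C(3/4)^M$.

By the first fact, there is $r\asymp\varepsilon$ with $3r\le\kappa^2/4$ such that, for each of our critical points $u$,
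$$\|I-(\nabla^2h(u))^{-1}\nabla^2h(u')\|\le1/4\qquad\text{for }\|u'-u\|\le3r .$$
Hence $h$ has no other critical point within $3r$ of $u$, and the balls $B(u,r)$ are disjoint.

Choose $M=\lceil C_1L_\varepsilon\rceil$ with $C_1$ large, so that $\|h-p\|_{C^2}$ is at most a sufficiently small multiple of $\varepsilon^2$. Then
$$u'\mapsto u'-(\nabla^2h(u))^{-1}\nabla p(u')$$
has derivative of norm at most $1/2$ on $B(u,r)$ and moves $u$ by at most $r/2$. Its fixed point is a zero of $\nabla p$ with invertible Jacobian. By Bézout's theorem there are at most $M^d\le CL_\varepsilon^{4\gamma}$ such zeros. ∎

### B.3 Proof of Theorem 2

We show that, for $w$ uniform in any cube $\mathcal B\subseteq[1,2]^n$ of side $\sigma$,
$$\Pr[\text{some fixed point fails to have margin }\varepsilon]\le\varepsilon\,(Cn/\sigma)^C .\tag{7}$$
Taking $\varepsilon=\delta(\sigma/Cn)^C$ and applying Theorem 1 then proves the result. We may assume that $\varepsilon$ is below a small constant. By subdividing the cube, we may also assume $\sigma\le\eta/n$ for a small constant $\eta$. Fix $w^0\in\mathcal B$.

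**Step 1: One Cover for All Weights.** Let $X$ be the set of points that are fixed for some $w\in\mathcal B$. Take $x\in X$ with nearest data point $y_j$, and suppose $r:=\|x-y_j\|\ge r_*$.

Consider the component of $U(x)$ in the direction of $y_j-x$. Data points within $r$ of $y_j$ contribute nonnegatively, and $y_j$ contributes at least $rk(r)$. Put $\Lambda:=(2n)^{1/\theta}$. By (4), points farther than $(\Lambda+1)r$ from $y_j$ contribute less than $rk(r)$ in total absolute value. Since $U(x)=0$, some $i$ satisfies
$$r<\|y_i-y_j\|\le(\Lambda+1)r .$$
It follows that $X$ is covered by $Cn^2\log n$ sets of the form
$$\{x:\ y_j\text{ is nearest to }x,\ 2^t\le R(x)<2^{t+1}\}\subseteq\Omega(y_j,2^t).$$

Because $\gamma>1/2$ and $w_i\ge1$, at every $x$ we have
$$k(r_i)\,r_i\le\ell_i^{1-2\gamma}\le R(x)^{1-2\gamma}\le R(x)Z(x).\tag{8}$$
So every $x\in X$ satisfies $\|T(x;w)-x\|\le\sigma nR(x)\le\eta R(x)$ for all $w\in\mathcal B$. Lemma 2, applied with $w^0$, covers $X$ by $Cn^2\log n$ balls $B(c,16\eta R(c))$ with $c\in X$.

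Fix one ball. Let $W$ be spanned by the eigenvectors of $J(c;w^0)$ with eigenvalue above $1/3$, so that $d:=\dim W\le6\gamma$. For small $\eta$, Lemma 3 applies with this $c$ and $W$ for every $w\in\mathcal B$. If $d=0$, all fixed points in the ball have a constant margin, so assume $d\ge1$.

Put $g(u,w):=\nabla_uh(u;w)$. By (8), the bounds of Section B.1 and implicit differentiation, the first and second partial derivatives of $g$ in $(u,w)$ are bounded by $C$ for $\|u\|\le\kappa^2/2$.

**Step 2: The Weights Move the Gradient in Every Direction.** Consider a fixed point $x$ in the ball, corresponding to a zero $(u,w)$ of $g$. For a unit vector $e\in W$, put $e':=e+(\partial_uv)e$. Then $\|e'\|\le C$. Differentiating $h$ and using $\nabla G=0$ gives
$$\langle e,\partial_{w_i}g\rangle=\frac{k(r_i)\,\langle e',y_i-x\rangle}{Z(c;w)R(c)} .$$
The matrix $J(c;w^0)$ is positive semidefinite and preserves $W$, so $e'^\top J(c;w^0)e'\ge1/3$. It differs from $J(x;w)$ by $O(\eta)$. Hence, for small $\eta$,
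$$\frac14\le e'^\top J(x;w)e'\le\frac{2\gamma\|e'\|}{R(x)}\sum_ia_i(x)\,|\langle e',y_i-x\rangle|\le C\sum_i|\langle e,\partial_{w_i}g\rangle| .$$
The $d\times n$ matrix $\partial_wg$ thus has smallest singular value at least $1/(C\sqrt n)$. By Cauchy–Binet, some set $S$ of $d$ indices satisfies
$$|\det\partial_{w_S}g|\ge(Cn)^{-d}.\tag{9}$$
If $x$ fails to have margin $\varepsilon$, then Lemma 3(3) also gives
$$|\det\partial_ug|\le C\varepsilon .\tag{10}$$

**Step 3: The Volume of Bad Weights.** Fix $S$ and the weights outside $S$. Let $E$ be the set of zeros $(u,w_S)$ of $g$ with $\|u\|\le16\eta$ that satisfy (9) and (10). Near each point of $E$, the zero set is a graph $w_S=\varphi(u)$, and at that point $|\det\nabla\varphi|\le C\varepsilon(Cn)^d$.

By (9) and the derivative bounds, points of $E$ with the same $u$ are $(Cn)^{-C}$-separated. So at most $(Cn)^C$ of them lie over any $u$. The area formula bounds the volume of the projection of $E$ onto $w_S$ by $\varepsilon(Cn)^C$.

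Divide by $\sigma^d$, integrate over the remaining weights, and sum over all sets $S$ and all balls. This proves (7). ∎

### B.4 Proof of Theorem 3

Take $\gamma=\alpha+1$, so that $f_\alpha=2\alpha F$ up to an additive constant. Let $x^\star$ maximize $f_\alpha$. It is a fixed point, and
$$\max_iw_i\le f_\alpha(x^\star)\le n\,(\max_iw_i)\,R(x^\star)^{-2\alpha}.$$
Hence $R(x^\star)\le R_{\max}:=n^{1/(2\alpha)}$.

**Step 1: Candidate Centers.** Set $\eta=\kappa^2/8$. For every data point $o$ and every $R=2^t\le R_{\max}$ with $t\ge0$, sample $V$ as in Lemma 2. Take a grid in $o+V$ that comes within $\eta R$ of every point of $B(o,2R)\cap(o+V)$. A bounded number of grid points suffices, so there are $O(n\log n)$ candidates $(c,V)$ in total.

Consider the choice in which $o$ is nearest to $x^\star$ and $R\le R(x^\star)<2R$. With probability at least $3/4$, the conclusions of Lemma 2 hold for it. Some grid point $c$ then has $\|c-x^\star\|\le2\eta R$, and in particular $c\in\Omega(o,R)$.

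In the coordinates around $c$, the maximizer $\xi^\star$ has norm at most $4\eta=\kappa^2/2$. So $\|\nabla G(0)\|\le H\kappa^2/2\le\kappa/8$. By Lemma 2(2), Lemma 3 applies with $W=V$. Therefore $G(\xi^\star)=h(u^\star)$ for some $\|u^\star\|\le\kappa^2/2$.

**Step 2: Interpolating the Reduced Function.** Let $d:=\dim V$, which is bounded in terms of $\alpha$, and let $M=\lceil C_2L_\varepsilon\rceil$. Iterating $\Psi_u$ computes $v(u)$ and $h(u)$ to accuracy $2^{-(d+2)M}$ in $O(nDM)$ operations. If $d=0$, this already locates the maximizer to the required accuracy.

Otherwise, cover the ball $\|u\|\le\kappa^2/2$ by a bounded number of cubes centered in it, each of half-side $2^{-d-2}\kappa^2/(2\sqrt d)$. The function $h$ is bounded by $1$ on the concentric open polydisc of radius $\kappa^2/(2\sqrt d)$. So its Taylor polynomial of degree $M$ has error at most $2^{-(d+2)M}$ on the cube.

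Interpolate the computed values on the equispaced tensor grid with $M+1$ nodes per axis. In one variable, the $j$-th Lagrange polynomial is bounded by $\binom Mj$, so tensor interpolation has norm at most $2^{dM}$. It reproduces the Taylor polynomial. The interpolant is therefore within $3\cdot4^{-M}$ of $h$. Rescale the cube to $[-1,1]^d$ and round the coefficients to $O(M)$ bits, adding an error of at most $4^{-M}$.

**Step 3: Maximizing the Interpolant.** We use the following case of Renegar's theorem [16]: for a fixed number of variables, feasibility of a system of rational polynomial inequalities is decidable in time polynomial in the number of inequalities, their degrees and their bit length.

Bisect first on the value of the interpolant and then on the coordinates. This finds a box of side $4^{-M}$ that contains a point within $4^{-M}$ of the maximum value, in time $M^{O(1)}$. Since $h$ is $C$-Lipschitz on the cubes, the center $\hat u$ of the box satisfies
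$$h(\hat u)\ge h(u^\star)-C4^{-M}$$
for the cube containing $u^\star$.

Compute $v(\hat u)$ as before and record the corresponding point of $\mathbb R^D$. Its value of $f_\alpha$ falls short of the maximum by at most
$$C4^{-M}Z(c)R(c)^2\le C4^{-M}f_\alpha(c)\le\varepsilon f_\alpha(x^\star)$$
when $C_2$ is large.

**Step 4: Total Cost.** Run Steps 2 and 3 for every candidate with the prescribed number of iterations. Discard a candidate if a computed value of $h$ exceeds $2$ in modulus, which cannot happen for the good candidate. Return the recorded point with the largest $f_\alpha$, or $y_1$ if none was recorded.

Each candidate costs $O(nDL_\varepsilon^C)$ operations, which gives the stated bound. The samples in Lemma 2 have bounded size, so enumerating them gives the deterministic version.

For the logarithmic loss, take $\gamma=1$. The loss is $-2F$, and $Z(c)R(c)^2\le\sum_iw_i$. Its minimizer is a fixed point and so lies in the convex hull of the data. The same argument applies with $R_{\max}=1+\Delta$. ∎

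## C Proof of the Tail Dichotomy

### C.1 Polynomial Tails

Let $x$ be a fixed point with margin $\varepsilon$. We claim that there is $s=s(k,\varepsilon)>0$ such that
$$\|\nabla U(x')-\nabla U(x)\|\le\varepsilon Z(x)/2\qquad\text{whenever }\|x'-x\|\le sR(x).$$
By (1), it suffices that every $\rho(\|y_i-\cdot\|)$ and every $Q(y_i-\cdot)$ changes by at most a small multiple of $\varepsilon$. For $r_i(x)$ below a small threshold, this follows from $R(x)\le2$ and the continuity of $\rho$ and $Q$ at zero. Above that threshold it follows from (3), once $s$ is small enough.

The claim and the margin imply that no other fixed point lies within $sR(x)$ of $x$. Apply Lemmas 1 and 2 with $\eta=s/16$ to the fixed points with margin $\varepsilon$. Each resulting ball contains only its center, so $N_\varepsilon\le C(k,\varepsilon)n$. This proves Theorem 4(1). ∎

### C.2 Light Tails: Exponentially Many Fixed Points

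Assume $\nu_\infty=\infty$. Take the basis vectors $e_1,\dots,e_n$ as data, fix $n$, and let $\tau\to0$. For a set $S$ of $m$ indices with $2\le m<n$, write $\bar e_S$ for its barycenter. Consider the segment
$$x(t)=(1-t)\bar e_S+t\,\bar e_{S^c},\qquad0\le t\le\frac1{4n}.$$
The points of $S$ are at a common distance $r_{\rm in}$ from $x(t)$, and the others at a common distance $r_{\rm out}$. We have $r_{\rm in}^2\ge1/2$, $r_{\rm out}^2\le2$ and $r_{\rm out}^2-r_{\rm in}^2\ge1/n$. Hence $r_{\rm in}\le\lambda r_{\rm out}$ with $\lambda:=\sqrt{1-1/(2n)}$.

Put $\nu_{\rm in}:=\nu(r_{\rm in}/\tau)$ and $\nu_{\rm out}:=\nu(r_{\rm out}/\tau)$. Both tend to infinity uniformly in $t$. Regularity gives $\nu(\lambda r)\ge\lambda^A\nu(r)$, so
$$\omega:=\frac{k(r_{\rm out}/\tau)}{k(r_{\rm in}/\tau)}\le\exp\!\big(-\lambda^A\log(1/\lambda)\,\nu_{\rm out}\big).$$
By symmetry, $T(x(t))=x(t')$ with $0\le t'\le n\omega$. For small $\tau$ the segment is mapped into itself. It therefore contains a fixed point, at which $t\,\nu_{\rm out}\to0$.

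Let $\Pi_S$ be the projection onto vectors supported on $S$ with zero sum, and put $z:=\bar e_S-\bar e_{S^c}$. At this fixed point, the indices outside $S$ contribute at most $t\nu_{\rm out}$ to $\|J\|$. The indices in $S$ contribute
$$\frac{(1-t)\,\nu_{\rm in}}{r_{\rm in}^2}\Big(\frac{\Pi_S}{m}+t^2zz^\top\Big).$$
Since $t^2\nu_{\rm in}\to0$, every eigenvalue of $J$ tends to $0$ or to $\infty$. The same holds at the barycenter of all $n$ points, which is fixed by symmetry.

These fixed points approach distinct barycenters. For small $\tau$ there are thus $2^n-n-1$ of them with margin $\varepsilon$. This proves Theorem 4(2). ∎

### C.3 Light Tails: Superlinearly Many Attractors

**Step 1: The Gaussian Configuration.** Place three points at the cube roots of unity and use a Gaussian kernel of variance $0.53$ [2, 4]. At the origin, the mean-shift Jacobian is $(0.5/0.53)I$.

On the real axis, $T(x)=(E-1)/(E+2)$ with $E=e^{1.5x/0.53}$. For $x\ge1/2$ we have $E>4$. So $T$ is concave there, $T(1/2)>1/2$, and $T(1)<1$. This gives a fixed point with axial derivative below one. Its transverse eigenvalue is $1.5/(0.53(E+2))<1/2$. By symmetry, there are at least four attracting fixed points.

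Rescale to unit variance and take the $m$-fold Cartesian product, as in [7]. This gives $3^m$ points $y_i$ of diameter $O(\sqrt m)$, whose Gaussian mean-shift map $T_0$ acts blockwise. There are absolute constants $d_0>0$ and $\varepsilon_0\in(0,1/2)$ such that $\|\nabla T_0\|\le1-2\varepsilon_0$ on disjoint balls of radius $d_0$ around $4^m$ fixed points.

**Step 2: Lifting to a Thin Shell.** Put $R:=m^2$ and $K:=4R^2$. Replace each $y_i$ by the $2K$ points $(y_i,\pm Re_l)$ for $1\le l\le K$. The new data set has $n=8m^43^m$ points. Since $\nu$ is continuous and ranges over $(0,\infty)$, we can choose $\tau$ with $\nu(R/\tau)=R^2$.

By symmetry, $T$ preserves the points $(x,0)$. For $x$ in one of the balls above, the squared distances to the data are $R^2+q_i$, where $q_i=\|x-y_i\|^2=O(m)$. For $q=O(m)$, regularity gives
$$\beta(q):=2\frac{d}{dq}\,\rho\Big(\frac{\sqrt{R^2+q}}\tau\Big)=\frac{\nu(\sqrt{R^2+q}/\tau)}{R^2+q}=1+O(m^{-3}).$$
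After normalization, the kernel weights of the indices $i$ therefore agree with the Gaussian weights up to a factor $1+O(m^{-2})$.

The Jacobian of the restricted map is the covariance of $y_i$ and $\beta(q_i)(y_i-x)$ under these weights. It follows that the restricted map and its Jacobian differ from $T_0$ and $\nabla T_0$ by $O(1/m)$. For large $m$, the restricted map is a $(1-\varepsilon_0)$-contraction of each ball, and so has a fixed point in each.

At these points, the sign symmetry makes $J$ block diagonal. Its block in the $K$ added coordinates is $(1+o(1))(R^2/K)I=(1/4+o(1))I$. All $4^m=n^{\log_34-o(1)}$ fixed points are therefore attracting with margin $\varepsilon_0$. This proves Theorem 4(3). ∎
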